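\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{conditions}{Basic conditions}
\newtheorem*{condition}{An additional condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\cpc}{cap}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\tr}{tr}

\title{The cost of fast randomized iteration:\\ the sign problem as an obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast randomized iteration (FRI) carries out the power method on vectors that are randomly compressed at every step. Lim and Weare, who introduced it, asked for general conditions under which its cost is sublinear in the dimension $n$. We study this question for real symmetric matrices with entries of arbitrary sign and for compressions that treat coordinates independently. The governing quantity is the value of a linear program, an obstacle problem for the matrix of absolute values. It bounds the cost from above and, given a spectral gap and a suitable start, yields an error bound that decays like $1/m$ in the number $m$ of retained entries. Our main theorem is a lower bound in terms of the same quantity. It concerns random rounding at a fixed resolution from a generic start. It holds for every choice of signs, provided that the nonzero off-diagonal entries are small and comparable and that the graph of the matrix is high dimensional. For a class of many-body Hamiltonians that includes Hubbard models, the two bounds give a dichotomy for this scheme over polynomially many steps with polynomially bounded exact iterates. It uses at most $n^{1-c}$ entries if the ground state energy lies extensively below the average left endpoint of the Gershgorin intervals, and at least $n/\operatorname{polylog} n$ entries if it lies extensively above. For the half-filled $N$-site Hubbard chain in the momentum basis the transition is at $UN=64/\pi$.
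\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized forms of the power method have long been used for eigenproblems in which even one vector is too large to store. A prominent example is the full configuration interaction quantum Monte Carlo (FCIQMC) method of Booth, Thom, and Alavi \cite{BTA}. From this and related methods Lim and Weare \cite{LW} extracted a general scheme, fast randomized iteration (FRI),
\[
V_{t+1}=K\,\Phi_t(V_t),
\]
in which $K$ is an $n\times n$ matrix and $\Phi_t$ replaces a vector by a sparse random vector with the same expectation. For non-negative matrices they gave conditions under which the cost does not depend on $n$. For matrices with entries of both signs they observed large savings in experiments, and they left as an open problem the identification of general conditions for sublinear scaling.

Much is known about this problem empirically. Spencer, Blunt, and Foulkes \cite{SBF} (see also \cite{KSCF}) explained that the noise grows according to the matrix $\abs{K}$ of absolute values until cancellation stops it. They modeled the resulting ``plateau'' in the number of walkers by rate equations with a quadratic loss term. Shepherd, Scuseria, and Spencer \cite{SSS} measured the plateau in several hundred Hubbard models and found both a sublinear and a linear regime, separated by a boundary that they estimated from the data.

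The rigorous results give sufficient conditions. Lu and Wang \cite{LuWang} proved that $T$ steps of FRI are accurate when the number of retained entries grows like $(\norm{K}_1/\norm{K}_2)^{2T}$. Weare and Webber \cite{WW} obtained dimension independent bounds, and rates better than the Monte Carlo rate, for linear systems under contractivity assumptions in the $1$-norm. Haj{\l}asz, Musco, Weare, and Webber \cite{HMWW} treated arbitrary Hermitian matrices with a compressible leading eigenvector, using deterministic truncation in place of random compression. These results do not determine the height of the plateau, and they do not say when a linear cost is unavoidable.

The goal of this article is to bound the cost from both sides. Let $K$ be real and symmetric, scaled so that its dominant eigenvalue is $1$, and consider the linear program
\begin{equation}\label{lp}
\cpc(\lambda)=\max\Bigl\{\,\sum\nolimits_i u_i\;:\;0\le u_i\le 1,\quad \abs{K}u\ge\lambda u\Bigr\}.
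\end{equation}
Suppose that $\Phi_t$ rounds each entry at random to a neighboring integer, and that $K$ comes from a Hamiltonian on $N$ sites in the class of Section~\ref{sec:many}, so that $n$ is exponential in $N$. For every fixed $\delta\in(0,1)$ we prove that
\begin{equation}\label{headline}
N^{-C}\cpc(1+\delta)\;\le\;\E\bigl[\text{number of nonzero entries of }\Phi_t(V_t)\bigr]\;\le\;N^{C}\cpc(1-\delta)
\end{equation}
for polynomially large $t\ge N^3$ (Corollary~\ref{cor:two}). The upper bound assumes that the entries of the exact iterates are polynomially bounded. The lower bound assumes that the entries of $V_0$ are not exponentially close to integers. The signs of the entries of $K$ appear in the bounds only through the eigenvalue by which $K$ was scaled.

Whether \eqref{lp} is sublinear can be read off from column sums. The outcome (Theorem~\ref{thm:dich}) is that, away from the borderline case, \emph{this scheme is sublinear exactly when the desired eigenvalue lies beyond the typical Gershgorin interval}. In the sublinear regime we also prove convergence of the scheme of \cite{LW} with a fixed budget of $n^{1-c}$ entries, given an inverse polynomial gap and a suitable random start. In the linear regime, under further hypotheses, the lower bound extends to compressions that preserve large entries exactly, and a single typical non-integer entry is enough to set off the growth (Theorem~\ref{thm:ext}).

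The upper bounds are short. They start from the martingale expansion and the comparison with $\abs{K}$ used in \cite{LW,LuWang,WW}. The lower bound is the main difficulty, because entries of opposite sign cancel and so additional noise can destroy noise. The same lack of monotonicity is familiar from branching annihilating random walks, whose survival has been proved on lattices and complete graphs \cite{BG,PSY,BCCGO}. Here the graph is inhomogeneous, the signs are arbitrary, and the noise travels on top of an arbitrary signal. Our proof constructs an auxiliary \emph{non-negative} randomized iteration that is supported on the sites where the signed iteration is about to toss a coin. We control it by a second moment computation over pairs of paths, a technique that goes back to Kesten's argument for oriented percolation in high dimensions \cite{CD}.

Section~\ref{sec:comp} describes the schemes and Section~\ref{sec:obst} the obstacle problem. The general bounds are stated in Section~\ref{sec:conv}, and the construction behind the lower bound is given in Section~\ref{sec:spread}. Section~\ref{sec:many} applies them to many-body Hamiltonians. All proofs are listed at the end.

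\begin{remark}
Our lower bounds are statements about FRI with independent compression at a fixed resolution. They do not rule out cheaper algorithms for the same matrices, and we do not prove them for a resolution that adapts to a fixed budget.
\end{remark}

\section{Compression and the sign problem}\label{sec:comp}

Absolute values, minima, and inequalities of vectors and matrices are taken entry by entry. We write $\norm{v}_0$ for the number of nonzero entries of $v$, and $\beta(x)$ for the distance from a real number $x$ to the nearest integer. Indices are also called sites.

Fix a resolution $\tau>0$ and let the $U_i$ be independent and uniform on $[0,1)$. The \emph{rounding rule} is
\[
\Phi(v)_i=\tau\,\lfloor v_i/\tau+U_i\rfloor .
\]
The \emph{preserving rule} leaves $v_i$ unchanged if $\abs{v_i}\ge\tau$ and rounds it in the same way otherwise. For both rules the entries of $\Phi(v)$ are independent, each ranges over an interval of length at most $\tau$, each nonzero entry has magnitude at least $\tau$, and
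\begin{equation}\label{unbiased}
\E\,\Phi(v)=v,\qquad \E\,\abs{\Phi(v)}=\abs{v}.
\end{equation}
We study the iteration
\begin{equation}\label{fri}
Y_t=\Phi_t(V_t),\qquad V_{t+1}=KY_t,
\end{equation}
with fresh random variables at each step and a given vector $V_0$. If $K$ has $\mathcal{O}(q)$ nonzero entries per column, then a step touches $\mathcal{O}(q\norm{Y_t}_0)$ of them, so we measure cost by $\norm{Y_t}_0$.

There are two ways to choose $\tau$. With a \emph{fixed budget} $m$, it is a function $\tau_t\le\norm{V_t}_1/m$ of the current iterate. The basic rule of \cite{LW} is the rounding rule with $\tau_t=\norm{V_t}_1/m$, and Algorithm~1 of \cite{LW} with independent sampling is the preserving rule with some $\tau_t\le\norm{V_t}_1/m$. Both retain at most $m$ entries on average. Both commute with positive scaling, so the normalization of the iterates can be omitted.

With a \emph{fixed resolution}, $\tau$ is constant and the number of entries is free to vary. We then choose units in which $\tau=1$. This is the analogue of running FCIQMC with a constant shift, which is how the plateau is measured \cite{SBF,SSS}.

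By \eqref{unbiased},
\begin{equation}\label{absrec}
\E\,V_{t+1}=K\,\E\,V_t,\qquad \E\,\abs{V_{t+1}}\le A\,\E\,\abs{V_t},\qquad\text{where } A=\abs{K}.
\end{equation}
The sign problem is that $A$ may have a much larger spectral radius than $K$.

\section{An obstacle problem}\label{sec:obst}

At a fixed resolution, the stability of $K$ in the $2$-norm keeps the noise in each individual entry small, whatever $A$ may be. This suggests combining \eqref{absrec} with a ceiling on each entry.

For $\lambda>0$ and a set $S$ of sites, consider the vectors $u\in[0,1]^n$ with $\lambda u_i\le (Au)_i$ for all $i\notin S$. They form a compact set that is closed under entrywise maxima, so there is a largest one, $h_{\lambda,S}$. By maximality it equals $1$ on $S$ and satisfies
\begin{equation}\label{obstacle}
h=\min\{1,\;Ah/\lambda\}
\end{equation}
off $S$. We call $\cpc(\lambda,S)=\norm{h_{\lambda,S}}_1$ the \emph{capacity}, and we drop $S$ from the notation when it is empty. This agrees with \eqref{lp}. The \emph{core}, $\core(\lambda)$, is the set of sites where $h_\lambda=1$. Equation \eqref{obstacle} plays the role of the rate equations in \cite{SBF}, with a ceiling in place of the quadratic loss.

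The capacity is controlled by the column sums $\sigma_i=\sum_j\abs{K_{ji}}$.

\begin{lemma}\label{lem:cap}
Let $K$ be real and symmetric and let $\lambda,\delta>0$.
\begin{enumerate}
\item[(a)] The principal submatrix of $A$ on the complement of $\core(\lambda)$ has $2$-norm less than $\lambda$.
\item[(b)] Every $i\in\core(\lambda)$ has $\sigma_i\ge\lambda$, and $\cpc(\lambda,\core(\lambda))=\cpc(\lambda)$.
\item[(c)] $\cpc(\lambda,S)\le(1+\norm{K}_1/\delta)\,\bigl|S\cup\{i:\sigma_i>\lambda-\delta\}\bigr|$.
\item[(d)] $n-\abs{\core(\lambda)}\le\bigl(1+\norm{K}_1(\lambda+\delta)/\delta^2\bigr)\,\bigl|\{i:\sigma_i<\lambda+\delta\}\bigr|$.
\end{enumerate}
\end{lemma}

\section{Convergence and cost}\label{sec:conv}

\begin{conditions}
The matrix $K$ is real and symmetric with $\norm{K}_2\le1$. For an eigenproblem this means that $K$ has been divided by its dominant eigenvalue. With a fixed budget that scaling has no effect on the algorithm.
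\end{conditions}

Our first result shows that accuracy is automatic at a fixed resolution, and that the capacity bounds the cost.

\begin{theorem}\label{thm:upper}
Assume the basic conditions and use either rule with $\tau=1$. Then for every vector $f$,
\[
\E\,\bigl|f^\tp(V_t-K^tV_0)\bigr|^2\le t\,\norm{f}_2^2/4 .
\]
Let $0<\theta<1$ and $M=\sqrt t+\max_{s\le t}\norm{K^sV_0}_\infty$. For every site $z$,
\[
\PP[Y_t(z)\ne0]\le M\,h_\theta(z)+\theta^t\norm{V_0}_2 .
\]
If $V_0$ is supported on $S$, then also $\E\norm{Y_t}_0\le M\cpc(\theta,S)$.
\end{theorem}

With a fixed budget the resolution depends on the noise, but this feedback can be controlled.

\begin{theorem}\label{thm:budget}
Assume the basic conditions. Suppose that $Kv_*=v_*$ with $\norm{v_*}_2=1$, and that the other $n-1$ eigenvalues have magnitude at most $1-\gamma$, where $0<\gamma\le1$. Put $\theta=1-\gamma/2$ and suppose that $\omega=v_*^\tp V_0\neq0$. Let $S$ and $M$ be such that
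\begin{equation}\label{start}
\abs{V_0}\le M h_{\theta,S},\qquad \norm{K^tV_0-\omega v_*}_\infty\le M(1-\gamma)^t\quad(0\le t\le T),
\end{equation}
and put $\chi=M/\abs{\omega}$. Let $\epsilon,p\in(0,1)$ and use either rule with a fixed budget $m$. If
\[
T\ge\frac2\gamma\log\frac{8\chi\sqrt n}{\epsilon},\qquad
m\ge\frac{32\,T^2(1+\chi)\sqrt{\log(8nT^2/p)}}{p\,\epsilon}\;\cpc(\theta,S),
\]
then $\norm{V_T/\omega-v_*}_\infty\le\epsilon\norm{v_*}_\infty$ with probability at least $1-p$.
\end{theorem}

The error bound decays like $1/m$, and $m$ is polynomial in $T$. If $\epsilon\le1/2$ and $i$ is the position of the largest entry of $\abs{V_T}$, it follows that $(KV_T)(i)/V_T(i)$ is within $2(1+\norm{K}_1)\epsilon$ of the eigenvalue.

\begin{remark}\label{rem:start}
Two natural starts satisfy \eqref{start}. Since $\abs{v_*}$ is feasible in \eqref{lp} for $\lambda\le 1$, we have $h_\theta\ge\abs{v_*}$. For a basis vector $V_0=e_j$ we can therefore take $S$ empty, $M=1/\abs\omega$, and $\chi=\omega^{-2}$.

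Alternatively, let $V_0$ have independent standard normal entries on a set $S\supseteq\core(\theta)$ and vanish elsewhere. A union bound gives \eqref{start} with $M=\sqrt{2\log(2n(T+2)/p)}$, except with probability $p$. If $v'$ and $v''$ are the parts of $v_*$ on and off the core, then Lemma~\ref{lem:cap}(a) gives $\norm{v''}_2\le\theta\norm{v''}_2+\norm{v'}_2$, and so $\norm{v'}_2\ge\gamma/3$. Hence $\abs{\omega}\ge p\gamma/3$ except with probability $p$. This start needs no assumption about the overlap, but it needs a list of the elements of $S$.
\end{remark}

For a converse we must exclude matrices in which the noise repeatedly meets and cancels itself inside small clusters. The \emph{graph} of $K$ joins distinct sites $x$ and $y$ when $K_{xy}\ne0$.

\begin{condition}
Let $\kappa\ge1$, let $q$ and $\ell$ be positive integers, and let $\eta\ge1/q$. We call $K$ \emph{diffuse} with these parameters if
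\begin{enumerate}
\item[(D1)] each column has at most $q$ nonzero off-diagonal entries, all with magnitudes in $[1/(\kappa q),\,\kappa/q]$;
\item[(D2)] for $2\le s\le\ell$, any two distinct sites are joined by at most $(\eta q)^{s-1}$ walks of length $s$ in the graph.
\end{enumerate}
\end{condition}

Condition (D2) always holds with $\eta=1$. We need it with a small constant $\eta$. On the $N$-dimensional hypercube, for example, it then holds with $\ell$ proportional to $N$. Neither condition involves the signs. The following is our main result.

\begin{theorem}\label{thm:lower}
For every $\kappa\ge1$ and $\delta\in(0,1]$ there are constants $c,C>0$ with the following property. Suppose that $K$ satisfies the basic conditions and is diffuse with $\eta\le c$ and $\ell\ge C\log q$. Use the rounding rule with $\tau=1$, and suppose that
\begin{equation}\label{generic}
\beta(V_0(j))\ge e^{-c\ell}\,h_{1+\delta}(j)\qquad\text{for all } j .
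\end{equation}
Then for every site $z$ and all $C\ell^2\le t\le e^{c\ell}$,
\[
\PP[Y_t(z)\ne0]\;\ge\;q^{-C}\,h_{1+\delta}(z).
\]
In particular, $\E\norm{Y_t}_0\ge q^{-C}\cpc(1+\delta)$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} thus locate the nonzero entries as well as count them. Some hypothesis on $V_0$ is needed, since the zero vector, or an eigenvector with integer entries and eigenvalue $1$, generates no noise at all. Condition \eqref{generic} can be arranged by changing each entry by at most $e^{-c\ell}$. It permits a start with exponentially fewer than $\cpc(1+\delta)$ entries after rounding, in which case the theorem asserts growth by an exponential factor.

\begin{remark}
If $A$ has the same spectral radius as $K$, then $\cpc(1+\delta)=0$. Theorem~\ref{thm:lower} is therefore consistent with the dimension independent bounds of \cite{LW} for non-negative matrices.
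\end{remark}

\section{The spread of rounding errors}\label{sec:spread}

This section describes the construction behind Theorem~\ref{thm:lower}, and we work in the setting of that theorem. Here and in the corresponding proofs, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\delta$ and may change from line to line. We take $\eta$ small and $\ell/\log q$ large in terms of $\kappa$ and $\delta$. Note that $q\ge1/\eta$ is then large. Write $h=h_{1+\delta}$ and let $W$ be the off-diagonal part of $A$. Fix an integer $r\ge3$ so large that, with $R=r+2$,
\begin{equation}\label{Ldef}
L:=\tfrac12\delta^4(1+\delta/2)^{r-2}\;\ge\;2e\,(128\kappa R^3)^3 .
\end{equation}

\subsection{Paths}
A \emph{path} is a sequence of sites $\pi=(x_0,\dots,x_s)$ for which all the numbers $a_u=A_{x_{u-1}x_u}$ are positive. Its weight is $A(\pi)=a_1\cdots a_s$. Step $u$ is a \emph{hold} if $x_u=x_{u-1}$ and a \emph{jump} otherwise. A path is \emph{admissible} if
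\begin{itemize}
\item its first and last steps are jumps,
\item every hold has $a_u\ge\delta/2$, and
\item after the holds are deleted, its sites are distinct and only consecutive ones are adjacent.
\end{itemize}
A \emph{block} is a path of length $R$ made of three admissible \emph{segments} of lengths $1$, $r$, and $1$. Let $(B_0)_{xy}$ be the total weight of the admissible paths of length $r$ from $x$ to $y$. The corresponding matrix for blocks is $B=WB_0W$. Both matrices are symmetric. Blocks carry enough of the growth of $A$ for our purposes.

\begin{lemma}\label{lem:block}
We have $Lh\le Bh\le(2\kappa)^Rh$ and $B_0Wh\ge h$.
\end{lemma}

\subsection{Active sites}
Let $U_t(i)$ be the uniform variable used at site $i$ and time $t$. At the \emph{refresh times} $t\equiv0,\,1,\,r+1 \pmod R$ we generate the rounding in a different way, with the same distribution. Site $i$ is \emph{active} if $U_t(i)<2\beta(V_t(i))$. An active site tosses an independent fair coin to decide whether to round down or up. Every other site rounds to the nearest integer. An active site is thus nonzero in $Y_t$ with probability at least $1/2$. For a refresh time $t$, let $\mathcal G_t$ be the $\sigma$-algebra generated by $U_t$ and all earlier random inputs. It does not include the coins at time $t$.

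Two observations allow us to pass activity along a path. The first is that the difference between two trajectories driven by the same uniform variables is itself distributed as a trajectory of \eqref{fri}. This rests on the uniformity of a dithered fractional part, a classical fact in quantization \cite{Sch}. The effect of one coin therefore spreads as though the rest of the vector were zero. The second is that two numbers that differ by $a\le1/2$ cannot both be closer than $a/2$ to the integers, so the effect of the coin creates new active sites.

For blocks $\pi$ and $\pi'$, whose data we distinguish by primes, define
\[
\widehat\Theta(\pi,\pi')=32^3\prod_{1\le u\le R:\;x_u=x_u'}\frac1{\max\{a_u,a_u'\}} .
\]
Let $\Theta(\pi,\pi')=\widehat\Theta(\pi,\pi')$ if $x_0$ and $x_0'$ are within graph distance $6R$, and let $\Theta(\pi,\pi')=1$ otherwise.

\begin{lemma}\label{lem:transfer}
For every $l\ge0$ and every block $\pi$ there is a non-negative $\mathcal G_{(l+1)R}$-measurable random variable $X_{l,\pi}$, determined by $V_{lR}$ and the random inputs from time $lR$ on, with the following properties. It vanishes unless $x_0$ is active at time $lR$ and $x_R$ is active at time $(l+1)R$. When the starting sites concerned are active,
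\[
\E[X_{l,\pi}\mid\mathcal G_{lR}]=1,\qquad \E[X_{l,\pi}X_{l,\pi'}\mid\mathcal G_{lR}]\le\Theta(\pi,\pi').
\]
\end{lemma}

These bounds hold for every value of $V_{lR}$, and the signs of $K$ no longer appear in them.

\subsection{An auxiliary non-negative iteration}
Let $G$ be any matrix of the form
\begin{equation}\label{Gform}
G_{xy}=d_xB_{xy}d_y,\qquad 0\le d_x\le L^{-1/2},\qquad\text{with }\norm{G}_2\le1,
\end{equation}
and put $G(\pi)=d_{x_0}A(\pi)d_{x_R}$ for a block $\pi$. Start from a non-negative $\mathcal G_0$-measurable vector $\psi_0$ supported on active sites, and define
\begin{equation}\label{shadow}
\psi_{l+1}(z)=\sum_{\pi:\;x_R=z}\psi_l(x_0)\,G(\pi)\,X_{l,\pi}.
\end{equation}
Then $\psi_k$ is supported on the sites that are active at time $kR$, and $\E\psi_k=G^k\E\psi_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\PP[z\text{ is active at time }kR]\ge(\E\psi_k(z))^2/\,\E\psi_k(z)^2 .
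\end{equation}

To bound the denominator, fix a \emph{chain} $\Xi=(\pi_0,\dots,\pi_{k-1})$ of blocks, each starting where the previous one ends. Put $G(\Xi)=\prod_lG(\pi_l)$ and
\[
(P_l)_{yx}=\sum_{\text{blocks }\pi'\text{ from }x\text{ to }y}G(\pi')\,\Theta(\pi_l,\pi'),\qquad \Pi_\Xi=P_{k-1}\cdots P_0 .
\]
Expanding the square and applying Lemma~\ref{lem:transfer} one block at a time gives
\begin{equation}\label{second}
\E\psi_k(z)^2\le\sum_j\;\sum_{\Xi\text{ from }j\text{ to }z}G(\Xi)\,\bigl(\Pi_\Xi\,\E[\psi_0(j)\psi_0]\bigr)(z).
\end{equation}
The matrix $P_l$ differs from $G$ only near the fixed chain. The next lemma shows that this moving perturbation costs only a polynomial factor, even over exponentially many steps. Let $g_s$ be the largest entry of $G^s$.

\begin{lemma}\label{lem:pin}
We have $g_s\le C2^{-s}$ for $sR<\ell$. For every chain $\Xi$ of $k\le e^{c\ell}$ blocks the following hold.
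\begin{enumerate}
\item[(a)] For every $f\ge0$, $\;\norm{\Pi_\Xi f}_\infty\le q^C\max_{0\le l\le k}\norm{G^lf}_\infty$.
\item[(b)] If $k_1\ge C\log q$ is even, $p$ is a positive integer, and $k\ge2pk_1$, then every entry of $\Pi_\Xi$ is at most $q^C(kg_{k_1}+2^{-p})$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:lower} follows on choosing $d$ so that $G$ fixes a vector comparable to $h$.

\section{Many-body Hamiltonians}\label{sec:many}

Consider real symmetric matrices $H$ of dimension $n$, indexed by a system size $N\to\infty$. Let $E_0$ be the smallest eigenvalue of $H$. The left endpoints of the Gershgorin intervals, and their average, are
\[
\Gamma_i=H_{ii}-\sum_{j\ne i}\abs{H_{ij}},\qquad \bar\Gamma=\frac1n\sum_i\Gamma_i .
\]
We call the sequence a \emph{many-body family} if there are a constant $\kappa\ge1$ and integers $q\in[N,N^\kappa]$ for which the following hold.
\begin{enumerate}
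\item[(M1)] We have $N/\kappa\le\log n\le\kappa N$ and $\norm{H}_1\le\kappa N$. Each column has at most $q$ nonzero off-diagonal entries, with magnitudes in $[N/(\kappa q),\,\kappa N/q]$.
\item[(M2)] For every $\eta>0$ there is an $a>0$ such that (D2) holds with $\ell=\lfloor aN\rfloor$ for large $N$.
\item[(M3)] For every $\epsilon>0$ there is an $a>0$ such that, for large $N$, at most $n^{1-a}$ indices have $\abs{\Gamma_i-\bar\Gamma}\ge\epsilon N$.
\end{enumerate}

\begin{lemma}\label{lem:examples}
The following are many-body families.
\begin{enumerate}
\item[(a)] Spin or fermion Hamiltonians on $N$ lattice points with a bounded number (at least two) of states per point, which are sums of bounded terms, each involving boundedly many points, with each point in boundedly many terms. Fermionic terms are assumed even. The matrix in the occupation basis is assumed real, with its nonzero off-diagonal entries bounded away from zero. It may be restricted to an invariant set of basis states that makes up a fraction $N^{-\mathcal O(1)}$ of all of them.
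\item[(b)] The half-filled Hubbard chain \eqref{khub} in the momentum basis with $U=u/N$ for fixed $u>0$, and the same Hamiltonian divided by $N$ for fixed $U>0$.
\end{enumerate}
In each case $\bar\Gamma$ is within $o(N)$ of the average of $\Gamma_i$ over all occupation patterns.
\end{lemma}

To find the ground state we iterate with
\begin{equation}\label{KH}
K=\frac{2\kappa N I-H}{2\kappa N-E_0},\qquad\text{for which}\qquad \sigma_i=1+\frac{E_0-\Gamma_i}{2\kappa N-E_0}.
\end{equation}
This is the usual matrix $I-\varepsilon(H-E_0I)$ with a time step $\varepsilon$ of order $1/N$. The denominator lies in $[\kappa N,3\kappa N]$. So $K$ is positive semidefinite with $\norm K_2=1$, its off-diagonal entries have magnitude at most $1/q$, and (D1) holds with $3\kappa^2$ in place of $\kappa$. In this section and its proofs, $N$ is large and constants may depend on the family and on the other fixed parameters.

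\begin{corollary}\label{cor:two}
Fix a many-body family, $\delta\in(0,1)$, and $b\ge3$, and use the rounding rule with $\tau=1$. There are $c,C>0$ such that \eqref{headline} holds for $N^3\le t\le N^b$ whenever $\beta(V_0)\ge n^{-c}h_{1+\delta}$ and $\norm{K^sV_0}_\infty\le N^b$ for $s\le N^b$.
\end{corollary}

Suppose that $\log\cpc(\lambda)/\log n$ converges for $\lambda$ near $1$ to a function $\vartheta$ that is continuous at $1$. The corollary then identifies the scaling exponent: if, for example, $V_0$ has independent random entries $\pm1/2$, the expected cost at these times is $n^{\vartheta(1)+o(1)}$. No such assumption is needed to decide whether the cost is sublinear.

\begin{theorem}\label{thm:dich}
Fix a many-body family and $\epsilon>0$. There are $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Suppose that $E_0\le\bar\Gamma-\epsilon N$. For either rule with $\tau=1$, every $V_0$, and $M$ as in Theorem~\ref{thm:upper},
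\[
\E\norm{Y_t}_0\le CM\,(n^{1-c}+\norm{V_0}_0),
\]
and the term $\norm{V_0}_0$ can be dropped for $t\ge N^2$.

Suppose in addition that $E_0$ is simple with a gap of at least $N^{-\mathcal O(1)}$. Use either rule with budget $m=\lceil n^{1-c}\rceil$ and a standard normal start on $S=\{i:\Gamma_i\le\bar\Gamma-\epsilon N/2\}$, a set of at most $n^{1-c}$ sites. Then after $N^{\mathcal O(1)}$ steps, with probability at least $1-n^{-c}$, a multiple of the iterate equals the ground state up to a relative error $n^{-c}$ in the maximum norm.
\item[(b)] Suppose that $E_0\ge\bar\Gamma+\epsilon N$. For the rounding rule with $\tau=1$ and every $V_0$ with $\beta(V_0)\ge n^{-c}$,
\[
\E\norm{Y_t}_0\ge n/N^C\qquad\text{for } N^3\le t\le n^c .
\]
\end{enumerate}
\end{theorem}

Gershgorin's theorem says that $E_0\ge\min_i\Gamma_i$. Theorem~\ref{thm:dich} says that the cost is decided by the comparison of $E_0$ with the mean of the same numbers.

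One might suspect that part (b) is caused by the needless rounding of large entries, or by a start that perturbs every coordinate. The next theorem addresses both possibilities.

\begin{theorem}\label{thm:ext}
Fix a many-body family with $E_0\ge\bar\Gamma+\epsilon N$ for some $\epsilon>0$, and take $\tau=1$.
\begin{enumerate}
\item[(a)] Suppose that, for some $a>0$, at most $n^{1-a}$ eigenvalues of $H$ lie below $E_0+aN$. Then there are $c,C>0$ and a time $t\le N^3$ such that the preserving rule has $\E\norm{Y_t}_0\ge n/N^C$ whenever $\beta(V_0)\ge n^{-c}$ and $\norm{V_0}_2^2\le n^{1-c}$.
\item[(b)] Suppose that the Laplacian $\mathcal L$ of the unweighted graph of $H$ satisfies $\tr\exp(-N^b\mathcal L)\le N^b$ for some $b>0$. Then there are a constant $C$, a time $t\le N^C$, and a set $J$ of at least $(1-1/N)n$ sites such that, for the rounding rule and every $V_0$,
\[
\E\norm{Y_t}_0\ge\frac{n}{N^C}\,\max_{j\in J}\beta(V_0(j)).
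\]
\end{enumerate}
\end{theorem}

The hypothesis in (b) holds when the graph has polynomially many components, each with an inverse polynomial spectral gap. A single typical entry of size $1/2$ then leads to an almost linear expected cost, whatever the other entries are.

\subsection{The Hubbard chain in the momentum basis}
For even $N$, and $N/2$ electrons of each spin, let
\begin{equation}\label{khub}
H=-2\sum_{p,\varsigma}\cos(2\pi p/N)\,c^\dagger_{p\varsigma}c_{p\varsigma}
+\frac UN\sum_{p,p',Q}c^\dagger_{p+Q\uparrow}c_{p\uparrow}\,c^\dagger_{p'-Q\downarrow}c_{p'\downarrow},
\end{equation}
with momenta taken modulo $N$. Put $U=u/N$. The interaction has norm at most $u$, so $E_0=-4N/\pi+\mathcal O(1)$. There are $N^2(N-1)$ terms with $Q\ne0$, and each acts on one sixteenth of all occupation patterns, so $\bar\Gamma=-uN/16+o(N)$. Theorem~\ref{thm:dich} therefore gives
\[
\text{sublinear cost for } UN<64/\pi,\qquad\text{almost linear cost for } UN>64/\pi\approx20.4 .
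\]
In the second case Theorem~\ref{thm:ext}(a) applies as well, because the kinetic energies concentrate around zero by Hoeffding's inequality. For fixed $U>0$ the family $H/N$ has $E_0=\mathcal O(1)$ and $\bar\Gamma=-UN/16+o(N)$, so it falls under Theorem~\ref{thm:dich}(b) however small $U$ is.

FCIQMC also samples the matrix and is not covered by our theorems, but the data in \cite{SSS} follow the same pattern. There the sublinear regime extends to larger systems as $U$ decreases. At $U=2$ linear scaling returns near $10^5$ determinants, roughly one momentum sector of the half-filled $12$-site chain, for which $UN=24$. The $70$-site system solved in \cite{SSS} has $UN=7$.

\subsection{The square lattice Hubbard model in the position basis}
Now take the half-filled Hubbard model with unit hopping and fixed $U>0$ on a square torus of even side with $N$ points. Lemma~\ref{lem:examples}(a) applies, with $\bar\Gamma=(U/4-2)N+o(N)$. Let $e_0(U)$ be the ground state energy per point in the thermodynamic limit. It is concave in $U$, with $-16/\pi^2=e_0(0)\le e_0(U)<0$, where the last inequality comes from a product of two-point ground states. Hence the equation
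\[
e_0(U)=U/4-2
\]
has exactly one positive root $U_c$, and $8-64/\pi^2\le U_c<8$. In the sense of Theorem~\ref{thm:dich}, the cost is almost linear for $U<U_c$ and sublinear for $U>U_c$. The numerical benchmarks $e_0(4)\approx-0.86$ and $e_0(6)\approx-0.66$ of \cite{LeBlanc} place $U_c$ between $4$ and $6$.

Both parts of Theorem~\ref{thm:ext} apply for $U<U_c$. For (a), $H$ dominates the kinetic energy, whose eigenvalues concentrate around zero. For (b), the graph of $H$ is the Cartesian product of the configuration graphs of two exclusion processes. By \cite{CLR}, the Laplacian of each has the same spectral gap as the Laplacian of the torus, which is at least $N^{-2}$.

\section{Discussion}\label{sec:disc}

The sign problem is usually measured by the difference between the spectral radii of $\abs K$ and $K$. That difference is the rate at which dilute noise can grow. For the schemes and matrices considered here, the level at which the growth stops is given by the obstacle problem \eqref{obstacle}, up to polynomial factors and an arbitrarily small change in $\lambda$. For many-body Hamiltonians this leads to a test that can be applied before any simulation is run. One computes $\bar\Gamma$, typically by an elementary average, and compares it with an estimate of $E_0$. A variational energy extensively below $\bar\Gamma$ certifies sublinear scaling. Since $E_0$ does not depend on the basis, the test also suggests choosing a basis that makes $\bar\Gamma$ large.

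Several questions remain. We have no lower bound for a fixed budget, for correlated compressions such as the systematic rule used in the experiments of \cite{LW}, or for off-diagonal entries of widely different sizes, which occur in molecular Hamiltonians. Nor do our lower bounds cover a start consisting of one atypical entry, such as a reference determinant. From such a start the noise might take a very long time to reach the core of the obstacle problem, and it would be useful to know when that happens.

\appendix
\section*{List of proofs}

Throughout, $\xi_t=Y_t-V_t$, so that
\begin{equation}\label{duhamel}
V_t=K^tV_0+\sum_{s<t}K^{t-s}\xi_s .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
(a) Otherwise a non-negative Perron vector $w$ of the submatrix, extended by zero, satisfies $Aw\ge\lambda w$. Then $h_\lambda+\epsilon w$ is feasible for small $\epsilon>0$, contradicting maximality.

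(b) On the core, $\lambda\le(Ah_\lambda)_i\le\sigma_i$. The vector $h'=h_{\lambda,\core(\lambda)}$ dominates $h_\lambda$, so $(Ah')_i\ge\lambda$ on the core. It is therefore feasible in \eqref{lp} and equals $h_\lambda$.

(c) Let $D$ be the set in the statement and $h=h_{\lambda,S}$. Then
\[
\lambda\sum_{i\notin D}h_i\le\sum_i(Ah)_i=\sum_j\sigma_jh_j\le(\lambda-\delta)\sum_{j\notin D}h_j+\norm K_1\abs D .
\]
So the entries outside $D$ sum to at most $\norm K_1\abs D/\delta$.

(d) Let $D=\{i:\sigma_i<\lambda+\delta\}$ and $w=\one-h_\lambda$. The vector $w$ vanishes on the core, and off the core \eqref{obstacle} gives $(Aw)_i=\sigma_i-\lambda+\lambda w_i$. By (a),
\[
0\le w^\tp(\lambda I-A)w=\sum_iw_i(\lambda-\sigma_i)\le\lambda\abs D-\delta\sum_{i\notin D}w_i ,
\]
so $\norm w_1\le(1+\lambda/\delta)\abs D$. A site outside both $D$ and the core has $(Aw)_i\ge\delta$, and there are at most $\norm K_1\norm w_1/\delta$ such sites.
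\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given the past, the entries of $\xi_s$ are independent and centered, with variance at most $1/4$. The first claim follows from \eqref{duhamel} and $\norm K_2\le1$. It implies that $u_s=\E\abs{V_s}$ satisfies $u_s\le M$ for $s\le t$. Also $u_{s+1}\le Au_s$ by \eqref{absrec}, and $\PP[Y_t(z)\ne0]\le\E\abs{Y_t(z)}=u_t(z)$.

Let $w_s$ be the positive part of $u_s-Mh_\theta$. It vanishes on $\core(\theta)$. Off the core we have $Ah_\theta=\theta h_\theta\le h_\theta$, so $w_{s+1}\le Aw_s$ there. Lemma~\ref{lem:cap}(a) gives $\norm{w_t}_2\le\theta^t\norm{V_0}_2$, which proves the second claim.

Finally, suppose that $V_0$ is supported on $S$, and let $h=h_{\theta,S}$. Then $u_0\le Mh$, and $u_s\le Mh$ implies $u_{s+1}\le M\min\{1,Ah\}\le Mh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
We may assume that $\omega>0$. Put $h=h_{\theta,S}$, $\nu=\norm{v_*}_\infty$, and $M_t=2\omega\nu+2M\theta^t$, so that $\theta M_t\le M_{t+1}$. Let $\Omega_t$ be the event that $\norm{V_s}_\infty\le M_s$ for all $s\le t$. We claim that $\E[\abs{V_t}\one_{\Omega_t}]\le M_th$. For $t=0$ this follows from \eqref{start}. If it holds at time $t$, then by \eqref{unbiased}
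\[
\E[\abs{V_{t+1}}\one_{\Omega_{t+1}}]\le\min\{M_{t+1},\,M_tAh\}\le M_{t+1}\min\{1,Ah/\theta\}\le M_{t+1}h .
\]
Recall that $\tau_s\le\norm{V_s}_1/m$. By Markov's inequality, with probability at least $1-p/2$,
\begin{equation}\label{good1}
\tau_s\le\frac{2T\norm h_1}{pm}\,M_s\qquad\text{for every }s<T\text{ for which }\Omega_s\text{ occurs.}
\end{equation}
Let $P=I-v_*v_*^\tp$ and $\zeta=\sqrt{\log(8nT^2/p)}$. Given the past, Hoeffding's inequality bounds the probability that $\abs{f^\tp\xi_s}>\zeta\tau_s\norm f_2$ by $2e^{-2\zeta^2}$. So with probability at least $1-p/2$,
\begin{equation}\label{good2}
\abs{v_*^\tp\xi_s}\le\zeta\tau_s,\qquad\norm{K^{t-s}P\xi_s}_\infty\le\zeta\tau_s(1-\gamma)^{t-s}\qquad(s<t\le T).
\end{equation}

Suppose that \eqref{good1}, \eqref{good2}, and $\Omega_{t-1}$ hold. The choice of $m$ gives $\zeta\tau_s\le\epsilon M_s/(16T(1+\chi))$ for $s<t$. We also have $M_s\le2\omega(1+\chi)$ and $(1-\gamma)^{t-s}M_s\le M_t$. Splitting each $\xi_s$ in \eqref{duhamel} into its components along and orthogonal to $v_*$, we obtain
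\[
\norm{V_t-\omega v_*}_\infty\le M\theta^t+\epsilon\omega\nu/8+\epsilon M_t/16 .
\]
This implies $\Omega_t$. By induction the last display holds at $t=T$. Since $\nu\ge n^{-1/2}$, the choice of $T$ gives $M\theta^T\le\epsilon\omega\nu/8$, and the right-hand side is then at most $\epsilon\omega\nu$.
\end{proof}

The next three proofs use some consequences of (D1) and (D2). Let $\mathcal B(y)$ consist of $y$ and its neighbors. We may assume that $\kappa\eta\le1/R$. For $x\ne y$ and $1\le v<\ell$,
\begin{equation}\label{walks}
(W^v)_{xy}\le\frac\kappa q(\kappa\eta)^{v-1},\qquad (W^v)_{xx}\le\kappa(\kappa\eta)^{v-1},\qquad\sum_{y'\in\mathcal B(y)}(W^v)_{xy'}\le2(\kappa\eta)^v .
\end{equation}
The first bound is immediate, and the second follows by removing the last step. For the third, extend a walk that ends at a neighbor of $y$ by one step to $y$ and apply (D2).

Since $A_{xx}\le\norm K_2\le1$, we have $A^u\le\sum_v\binom uvW^v$. If $u\le r$, $x\neq y$, and $D$ is a subset of $\mathcal B(y)$ that does not contain $x$, it follows that
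\begin{equation}\label{near}
\sum_{y'\in D}(A^u)_{xy'}\le2^{r+1}\kappa\eta .
\end{equation}
For arbitrary $x$ and $y$, equal or not, \eqref{walks} gives $\sum_{y'\in\mathcal B(y)}(W^v)_{xy'}\le2\kappa R^{1-v}$ for $0\le v<\ell$. Hence
\begin{equation}\label{crude}
\sum_{y'\in\mathcal B(y)}(A^u)_{xy'}\le2\kappa R\,(1+1/R)^u\qquad(0\le u<\ell).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
By \eqref{obstacle} and $\sigma_i\le2\kappa$, we have $(1+\delta)h\le Ah\le2\kappa h$. This gives the upper bound, and also $Wh\ge\delta h$. Let $A'$ be $A$ with its diagonal entries below $\delta/2$ set to zero. Then $A'h\ge(1+\delta/2)h$, so
\[
W(A')^{r-2}Wh\ge\delta^2(1+\delta/2)^{r-2}h .
\]
A path counted in $W(A')^{r-2}W$ but not in $B_0$ contains $v\ge2$ successive jumps that lead from a site to itself or to one of its neighbors. By \eqref{walks} and the lower bound in (D1), the restriction of $W^v$ to such pairs of sites is at most $\kappa^3\eta(I+W)$. We sum over the positions of the holds and of these jumps, and use $Wh\le2\kappa h$ for the other jumps. The discarded paths then contribute at most $C\eta h$. For small $\eta$ we conclude that $B_0h\ge L\delta^{-2}h$, and both lower bounds follow from $Wh\ge\delta h$.
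\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We first treat one segment. Let $t$ and $t+s$ be consecutive refresh times, so that $s\in\{1,r\}$, and let $\pi=(x_0,\dots,x_s)$ be admissible. We condition on $\mathcal G_t$ throughout. If $x_0$ is not active we set $X_\pi=0$, so suppose that it is active.

\emph{Step 1: the effect of one coin.} Let $(V^0,Y^0)$ and $(V^1,Y^1)$ be the trajectories obtained by forcing the coin at $x_0$ at time $t$ to round down and up, with all other random inputs unchanged. Neither depends on the actual value of that coin, which selects one of them as the true trajectory. Put $\Delta_u=Y^1_{t+u}-Y^0_{t+u}$ for $0\le u<s$. Then $\Delta_0=e_{x_0}$, and for $u\ge1$
\[
\Delta_u(i)=\bigl\lfloor(K\Delta_{u-1})(i)+\widetilde U_u(i)\bigr\rfloor,
\]
where $\widetilde U_u(i)$ is the fractional part of $V^0_{t+u}(i)+U_{t+u}(i)$. Given all inputs before time $t+u$, these fractional parts are independent and uniform, and $\widetilde U_u(i)$ depends only on $U_{t+u}(i)$. So $\Delta$ is distributed as the rounded iterates of \eqref{fri} started from $e_{x_0}$.

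\emph{Step 2: following the path.} For $0\le u<s$, let $\mathcal E_u$ be the event that $\abs{\Delta_u(x_u)}=1$, that $\norm{\Delta_u}_1\le\sqrt q$, and, if step $u+1$ is a jump, that $\Delta_u$ vanishes on $\mathcal B(x_{u+1})\setminus\{x_u\}$. The event $\mathcal E_0$ always occurs. Let $\mathcal E_\pi=\bigcap_{u<s}\mathcal E_u$.

Let $p_u$ be the probability that $\abs{\Delta_u(x_u)}=1$, given all inputs before time $t+u$. It equals $\max\{0,1-\bigl|1-\abs w\bigr|\}$, where $w=(K\Delta_{u-1})(x_u)$. On $\mathcal E_{u-1}$ we have $\abs w=a_u$ if step $u$ is a jump. If it is a hold, then $\bigl|\abs w-a_u\bigr|\le\kappa/\sqrt q$ and $\delta/2\le a_u\le1$. In both cases
\begin{equation}\label{pu}
\abs{p_u/a_u-1}\le2\kappa/(\delta\sqrt q)\qquad\text{on }\mathcal E_{u-1}.
\end{equation}

Let $\widetilde\PP$ be the law of the process in which $\Delta_u(x_u)$ is set equal to the sign of $w$ (to $1$ if $w=0$), while the other entries are rounded as before. Because the entries are rounded independently,
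\[
\PP[\mathcal E_\pi]=\widetilde\E\bigl[\one_{\mathcal E_\pi}\,p_1\cdots p_{s-1}\bigr].
\]
By \eqref{unbiased}, $\widetilde\E\abs{\Delta_u}\le\sum_{v\le u}A^{u-v}e_{x_v}$. In particular $\widetilde\E\norm{\Delta_u}_1\le C$. If step $u+1$ is a jump, admissibility implies that none of $x_0,\dots,x_u$ lies in $\mathcal B(x_{u+1})\setminus\{x_u\}$. By \eqref{near}, the expected mass of $\abs{\Delta_u}$ on that set is at most $C\eta$. Since $\Delta_u$ has integer entries, Markov's inequality gives $\widetilde\PP[\mathcal E_\pi]\ge1-C(\eta+q^{-1/2})$. With \eqref{pu} this shows, for small $\eta$, that
\begin{equation}\label{clean}
\PP[\mathcal E_\pi]\ge\tfrac12\,a_1\cdots a_{s-1}.
\end{equation}

\emph{Step 3: the first moment.} Put $\beta_\pi=\beta(V^0_{t+s}(x_s))+\beta(V^1_{t+s}(x_s))$. The last step is a jump, so on $\mathcal E_\pi$ the two arguments differ by exactly $a_s\le1/2$. Hence $\beta_\pi\ge a_s$. Define
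\[
X_\pi=\frac{\one_{\mathcal E_\pi}}{\PP[\mathcal E_\pi]}\cdot\frac{\one\{x_s\text{ is active at time }t+s\}}{\beta_\pi}.
\]
Condition on all inputs before time $t+s$ except the coin at $x_0$ at time $t$. This determines $\mathcal E_\pi$ and $\beta_\pi$, and $x_s$ is then active with probability $\beta_\pi$. So $\E X_\pi=1$.

\emph{Step 4: pairs.} Let $\pi'$ be another admissible path of length $s$ with an active starting site, possibly equal to $x_0$. Given all inputs before time $t+s$, site $x_s$ is active with probability $2\beta(V_{t+s}(x_s))\le2\beta_\pi$, and likewise for $\pi'$. The product of the second factors of $X_\pi$ and $X_{\pi'}$ therefore has conditional mean at most $4$ if $x_s\ne x_s'$. If $x_s=x_s'$, its conditional mean on $\mathcal E_\pi\cap\mathcal E_{\pi'}$ is at most $2/\max\{a_s,a_s'\}$.

For $1\le u<s$, the events $\abs{\Delta_u(x_u)}=1$ and $\abs{\Delta'_u(x'_u)}=1$ are conditionally independent given the past if $x_u\ne x_u'$. Otherwise their intersection has conditional probability at most $\min\{p_u,p_u'\}$. By \eqref{pu} and successive conditioning,
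\[
\PP[\mathcal E_\pi\cap\mathcal E_{\pi'}]\le2\prod_{1\le u<s}a_ua_u'\prod_{1\le u<s:\;x_u=x_u'}\frac1{\max\{a_u,a_u'\}} .
\]
Combining these bounds with \eqref{clean} gives
\[
\E[X_\pi X_{\pi'}]\le32\prod_{1\le u\le s:\;x_u=x_u'}\frac1{\max\{a_u,a_u'\}} .
\]
Influence travels along at most one edge per step. So $\Delta_u$ is supported within distance $u$ of $x_0$, and $X_\pi$ depends only on inputs at sites within distance $2R$ of $x_0$. If $x_0$ and $x_0'$ are more than $4R$ apart, then $X_\pi$ and $X_{\pi'}$ are independent and $\E[X_\pi X_{\pi'}]=1$.

\emph{Step 5: blocks.} Let $X_{l,\pi}$ be the product of the variables of the three segments of $\pi$, and condition successively on the $\sigma$-algebras at the refresh times. If two blocks start more than $6R$ apart, their corresponding segments start more than $4R$ apart. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
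Since $G^s\le L^{-s}A^{sR}$, \eqref{Ldef} and \eqref{crude} give $g_s\le2\kappa R\,2^{-s}$ for $sR<\ell$. Since $G$ is symmetric with $\norm G_2\le1$, we have $(G^s)_{xy}\le\norm{G^ve_x}_2\norm{G^ve_y}_2$ for $s\ge2v$, and so
\begin{equation}\label{mono}
g_s\le g_{2v}\qquad(s\ge2v).
\end{equation}
Define $\widehat P_l$ like $P_l$, with $\widehat\Theta$ in place of $\Theta$. Then $G\le P_l\le\widehat P_l$.

\emph{Step 1: short products.} We claim that if $k'\ge1$ and $k'R<\ell$, then a product of $k'$ consecutive matrices $\widehat P_l$ has
\begin{equation}\label{short}
\text{entries at most }2\kappa R\,2^{-k'},\qquad\text{row sums at most }2\kappa R\,(q+1)(2\kappa)^{k'R}.
\end{equation}
Let $(x_u)$ be the corresponding part of the fixed chain. For another path $(x_u')$ of length $k'R$, call a time $u\ge1$ a \emph{contact} if $x'_u=x_u$. Give step $u$ the weight $\min\{1,a_u'/a_u\}$ at a contact and the weight $a_u'$ otherwise. An entry of the product is at most $(32^3/L)^{k'}$ times the total weight of all paths $(x'_u)$ with the given endpoints.

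Assign each time $u$ to the segment that contains step $u$. Consider two successive contacts $u<u'$ in the same segment, with $u'\ge u+2$. We bound the total weight of the steps between them.
\begin{itemize}
\item If step $u'$ of the chain is a hold, then step $u'$ of the other path is a jump, and has weight at most $2\kappa/(\delta q)$. The earlier steps have total weight at most $(2\kappa)^r$.
\item If step $u'$ of the chain is a jump, then $x'_{u'-1}$ lies in $\mathcal B(x_{u'})\setminus\{x_{u'-1}\}$. By admissibility this set does not contain $x_u$, so \eqref{near} applies.
\end{itemize}
In both cases the total weight is at most $C\eta$. A step between contacts at times $u$ and $u+1$ has weight $1$. Summing over the possible sets of contacts, we see that the steps between the first and last contacts of a segment have total weight at most $1+2^rC\eta\le2$.

For each of the $3k'$ segments there are at most $R^2$ ways to specify its first and last contacts, or that it has none. The rest of the path then consists of at most $3k'+1$ pieces with specified endpoints, in each of which only the last step can be a contact. By \eqref{crude}, a piece of length $u$ has total weight at most $2\kappa R(1+1/R)^u$. Altogether an entry is at most
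\[
(32^3/L)^{k'}(2R^2)^{3k'}(2\kappa R)^{3k'+1}e^{k'}\le2\kappa R\,2^{-k'},
\]
by \eqref{Ldef}. For a row sum the starting site is free, and the first piece has total weight at most $(q+1)(2\kappa)^{k'R}$. This proves \eqref{short}.

\emph{Step 2: a renewal inequality.} For $f\ge0$, put $Z_l=P_{l-1}\cdots P_0f$ and $z_l=\norm{Z_l}_\infty$. The matrix $P_l-G$ is non-negative, its entries are at most $\kappa R$, and it vanishes unless both indices are within distance $7R$ of the start of $\pi_l$. Therefore
\[
Z_{l+1}=GZ_l+S_l,\qquad S_l\ge0,\qquad\norm{S_l}_1\le q^{C_1}z_l
\]
for a constant $C_1$. Choose $k_0=\mathcal O(\log q)$ with $2\kappa Rq^{C_1}2^{-k_0}\le1/8$. Since $\ell/\log q$ is large, $k_0R<\ell/2$. For $l\le k_0$, \eqref{short} gives $z_l\le q^C\norm f_\infty$. For $l>k_0$, put $\Pi'=P_{l-1}\cdots P_{l-k_0}$ and write
\[
Z_l=\Pi'G^{l-k_0}f+\sum_{s=0}^{l-k_0-1}\Pi'G^s\,S_{l-k_0-1-s}.
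\]
The row sums of $\Pi'$ are at most $q^C$, so the entries of $\Pi'G^s$ are at most $q^Cg_s$. If $s\le\ell/(2R)$, we can also bound $\Pi'G^s$ by a product of $k_0+s$ consecutive matrices $\widehat P$ and use \eqref{short}. We obtain
\begin{equation}\label{renewal}
z_l\le q^C\norm{G^{l-k_0}f}_\infty+\sum_{s=0}^{l-k_0-1}b_s\,z_{l-k_0-1-s},
\end{equation}
where $b_s\le q^Cg_s$ for all $s$, and $b_s\le2^{-s}/8$ for $s\le\ell/(2R)$. For larger $s$, \eqref{mono} gives $g_s\le C2^{-\ell/(2R)}$. Thus
\[
\sum_{s\le k}b_s\le\tfrac14+kq^C2^{-\ell/(2R)}\le\tfrac12
\]
for $k\le e^{c\ell}$. Part (a) follows from \eqref{renewal} by induction on $l$.

\emph{Step 3: decay.} Take $f=e_j$. Part (a) gives $z_l\le q^C$ for all $l\le k$. We may assume that $k_1\ge k_0$. Let $l\ge2k_1$. By \eqref{mono}, the first term of \eqref{renewal} and the terms with $s\ge k_1$ add up to at most $q^Ckg_{k_1}$. Hence
\[
z_l\le q^Ckg_{k_1}+\tfrac12\max_{l-2k_1\le l'<l}z_{l'} .
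\]
Applying this inequality $p$ times proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On the support of $h$ put
\begin{equation}\label{phi}
d_j=\sqrt{h_j/(Bh)_j},\qquad\phi_j=\sqrt{h_j(Bh)_j},
\end{equation}
and set both to zero elsewhere. By Lemma~\ref{lem:block}, $d_j\le L^{-1/2}$ and $h\le\phi\le Ch$. Since $d_j\phi_j=h_j$, we have $G\phi=\phi$. The matrix $G$ is symmetric and non-negative, and it vanishes outside the support of $\phi$. So $\norm G_2\le1$ by the Perron--Frobenius theorem, and \eqref{Gform} holds.

Let $\psi_0(j)=\phi_j/(2\beta(V_0(j)))$ if $j$ is active at time $0$, and let $\psi_0(j)=0$ otherwise. Then $\E\psi_k=\phi$ for all $k$. Distinct sites are active independently. Writing $\epsilon_0=e^{-c\ell}$ for the factor in \eqref{generic}, we therefore have
\[
\E[\psi_0(j)\psi_0]\le\phi_j\,(\phi+C\epsilon_0^{-1}e_j).
\]
We insert this in \eqref{second} and use $G^k\phi=\phi$. Lemma~\ref{lem:pin}(a) gives
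\begin{equation}\label{early}
\E\psi_k(z)^2\le q^C\epsilon_0^{-1}\phi_z\qquad(k\le e^{c\ell}).
\end{equation}
For $k\ge\ell^2$ we can instead treat the term $e_j$ by Lemma~\ref{lem:pin}(b), with $p=\ell$ and with $k_1$ the largest even integer not exceeding $\ell/(2R)$. If $c$ is small enough, then $\epsilon_0^{-1}(kg_{k_1}+2^{-\ell})\le C$, and so
\begin{equation}\label{late}
\E\psi_k(z)^2\le q^C\phi_z\qquad(\ell^2\le k\le e^{c\ell}).
\end{equation}

Put $\rho_t(z)=2\E\beta(V_t(z))$. At a refresh time this is the probability that $z$ is active. By \eqref{CS} and \eqref{late}, $\rho_{kR}\ge q^{-C}h$. The law of the iteration does not depend on which times are refresh times, so Step~3 of the proof of Lemma~\ref{lem:transfer}, with $s=1$, can be used at any time. It gives $\rho_{t+1}(z)\ge W_{zj}\rho_t(j)$ for every neighbor $j$ of $z$, and hence $\rho_{t+1}\ge W\rho_t/q$. Since $Wh\ge\delta h$, the bound $\rho_t\ge q^{-C}h$ extends to the times between multiples of $R$. Finally, $\PP[Y_t(z)\ne0]\ge\rho_t(z)/2$.
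\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
(a) A \emph{move} specifies a set of lattice points within one term, all of which are changed, together with their new states. There are constants $k$ and $d$ such that a move changes at most $k$ points and at most $d$ moves involve any one point. Condition (M1) holds with $q=dN$.

Consider walks of $s$ moves from $x$ to $y\ne x$. Let $Z$ be the set of points at which $x$ and $y$ differ, so that $1\le\abs Z\le ks$. For $s<2(k+1)$, link two moves of the walk if they share a point. A linked class that avoids $Z$ has at least two moves, and some class meets $Z$. So at most $(s-1)/2$ classes avoid $Z$. Each of these can be chosen in $\mathcal O(q)$ ways and each of the others in $\mathcal O(1)$ ways. There are thus $\mathcal O(q^{(s-1)/2})$ walks, which is at most $(\eta q)^{s-1}$ for large $N$.

For $s\ge2(k+1)$, call a move \emph{fresh} if it avoids $Z$ and all points changed earlier. Fresh moves are disjoint, and each shares a point with a later move, which is not fresh. So at least $s/(k+1)$ moves are not fresh, and each of those can be chosen in at most $2ksd$ ways. If $\varrho=2ksd/q\le1$, the number of walks is at most
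\[
2^sq^s\varrho^{s/(k+1)}\le2ksd\,\bigl(2\varrho^{1/(2k+2)}\bigr)^sq^{s-1}.
\]
This is at most $(\eta q)^{s-1}$ when $s/N$ is small enough, which proves (M2).

A change at one point changes $\Gamma_x$ by $\mathcal O(1)$. For fermions this uses the fact that all terms joining $x$ to a given $y$ change the same modes, so they receive the same sign from the modes outside their supports. By the bounded differences inequality \cite{McD}, the fraction of all patterns at which $\Gamma_x$ differs from its mean by $\epsilon N$ or more is at most $2e^{-c\epsilon^2N}$. Restriction to an invariant set multiplies this fraction by at most $N^{\mathcal O(1)}$. Since $\Gamma_x=\mathcal O(N)$, we obtain the claim about $\bar\Gamma$, and then (M3).

(b) Take $q=N^3$. In both cases the nonzero off-diagonal entries have a common magnitude proportional to $N^{-2}$, and (M1) holds. Each orbital occurs in $\mathcal O(N^2)$ interaction terms, so $\Gamma_x$ has bounded differences. The half-filled patterns make up a fraction of order $1/N$ of all patterns. Hence (M3) and the claim about $\bar\Gamma$ follow as before.

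A move now changes four orbitals, any three of which determine the fourth. Let $Z$ be the set of orbitals at which the distinct endpoints of a walk of length $s$ differ. Conservation of momentum and of the two particle numbers gives $\abs Z\ge4$. Call an orbital \emph{new} at a move if it is not in $Z$ and has not been changed before. A new orbital must be changed again, so there are at most $2(s-1)$ new orbitals in all.

Fix which of the four orbitals are new in each move, in one of at most $16^s$ ways. A move with $v$ new orbitals can be chosen in at most $N^j(8s)^{3-j}$ ways, where $j=\max\{v-1,0\}\le3v/4$. The exponents $j$ add up to at most $3(s-1)/2$. For $8s\le N$ the number of walks is therefore at most
\[
16^s(8s)^3(8s/N)^{3(s-1)/2}\,q^{s-1},
\]
which proves (M2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
By (M1) and (M2), Theorem~\ref{thm:lower} applies with $\ell$ proportional to $N$ and with $q\le N^\kappa$. This gives the lower bound. For the upper bound, sum the second estimate of Theorem~\ref{thm:upper} over $z$, with $\theta=1-\delta$. The term $n\theta^t\norm{V_0}_2$ is at most $1$ for $t\ge N^3$. Also $\cpc(\theta)\ge1$, because $\abs v/\norm v_\infty$ is feasible for any ground state $v$.
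\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Put $\delta=\min\{\epsilon/(12\kappa),1/2\}$.

(a) By (M3), $\abs S\le n^{1-a}$ for some $a>0$. By \eqref{KH}, $\sigma_i\le1-2\delta$ outside $S$. For $1-\delta\le\theta<1$, Lemma~\ref{lem:cap}(b,c) gives
\[
\core(\theta)\subseteq S,\qquad\cpc(\theta,S')\le C\abs{S\cup S'}\quad\text{for every }S' .
\]
The claims at fixed resolution now follow from Theorem~\ref{thm:upper} with $\theta=1-\delta$. For the second of them, note that $n\theta^t\norm{V_0}_2\le M$ when $t\ge N^2$.

Under the gap assumption, Theorem~\ref{thm:budget} applies with some inverse polynomial $\gamma\le2\delta$. Use Remark~\ref{rem:start}, and take both the accuracy and the failure parameter $p$ equal to $n^{-a/8}$. Then $T=N^{\mathcal O(1)}$ steps and a budget of $N^{\mathcal O(1)}n^{1-5a/8}$ suffice, and the total probability of failure is at most $3n^{-a/8}$.

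(b) By (M3) and \eqref{KH}, $\sigma_i\ge1+2\delta$ at all but $n^{1-a}$ sites, for some $a>0$. Lemma~\ref{lem:cap}(d) gives
\begin{equation}\label{bigcore}
n-\abs{\core(1+\delta)}\le Cn^{1-a}.
\end{equation}
In particular $\cpc(1+\delta)\ge n/2$. Now apply Theorem~\ref{thm:lower} with $\ell$ proportional to $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Take $\delta$ as in the last proof, and take $h=h_{1+\delta}$, $G$, and $\phi$ as in \eqref{phi}. Then $\phi\le C$ everywhere. Also $\phi\ge1$ on the core, which by \eqref{bigcore} misses only an exponentially small fraction of the sites.

(a) Put $k=\ell^2$ and $T=kR\le N^3$. We first show that a typical entry is very unlikely to exceed $1$ in magnitude up to time $T$. Let $\alpha=\min\{a/(6\kappa),1/4\}$, with $a$ from the hypothesis. Let $P$ be the spectral projection of $K$ for the eigenvalues above $1-2\alpha$. Its rank is at most $n^{1-a}$. Let $f_z$ be column $z$ of the off-diagonal part of $K$. This part has $2$-norm at most $1$, and $\norm{f_z}_2^2\le1/q$. Call $z$ \emph{regular} if
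\[
\norm{Pe_z}_2^2\le\alpha,\qquad\norm{Pf_z}_2^2\le\frac1{qT},\qquad\abs{V_0(z)}\le1,\qquad\abs{f_z^\tp K^sV_0}\le\frac\alpha2\quad(s<T).
\]
The sums over $z$ of $\norm{Pe_z}_2^2$ and of $\norm{Pf_z}_2^2$ are at most $n^{1-a}$. The sums of $V_0(z)^2$ and of $(f_z^\tp K^sV_0)^2$ are at most $n^{1-c}$. So only an exponentially small fraction of the sites are irregular.

At a regular site, $0\le K_{zz}\le1-\alpha$ and $\sum_{u<T}\norm{K^uf_z}_2^2\le C/q$. Since $Y_s=K^sV_0+\sum_{u\le s}K^{s-u}\xi_u$, the Azuma--Hoeffding inequality gives
\[
\PP\bigl[\abs{f_z^\tp Y_s}>\alpha\bigr]\le2e^{-c'q}\qquad(s<T),
\]
where $c'>0$ does not depend on $c$. If $\abs{V_s(z)}\le1$ and $\abs{f_z^\tp Y_s}\le\alpha$, then $\abs{Y_s(z)}\le1$ and hence $\abs{V_{s+1}(z)}\le1$. Therefore
\begin{equation}\label{tail}
\PP\Bigl[\max_{s\le T}\abs{V_s(z)}>1\Bigr]\le2Te^{-c'N}\qquad\text{for regular }z .
\end{equation}

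Now drive the preserving rule by the random inputs of Section~\ref{sec:spread}, so that it acts like the rounding rule on entries of magnitude at most $1$. Keep the same definition of an active site. For each $l$, run an auxiliary trajectory with the rounding rule for $R$ steps, from the true $V_{lR}$ and with the same inputs, and use it to define the variables $X_{l,\pi}$. Call $z$ \emph{spoiled} in this period if the true iterate exceeds $1$ in magnitude at some site within distance $R$ of $z$ at some time in $[lR,(l+1)R]$. This event is $\mathcal G_{(l+1)R}$-measurable. If $z$ is not spoiled, the two trajectories agree at $z$ at time $(l+1)R$.

Take $\psi_0$ as in the proof of Theorem~\ref{thm:lower}. Let $\widetilde\psi_{l+1}$ be the right-hand side of \eqref{shadow}, and obtain $\psi_{l+1}$ from it by setting the spoiled entries to zero. Then $\psi_l$ is supported on active sites of the true trajectory, and $\E\widetilde\psi_{l+1}=G\E\psi_l\le\phi$. Setting entries to zero only decreases the terms in the expansion that led to \eqref{second}. So for small $c$, \eqref{early} with $\epsilon_0=n^{-c}$ and \eqref{late} hold for both $\widetilde\psi$ and $\psi$. Moreover,
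\[
\phi^\tp\E\psi_{l+1}=\phi^\tp\E\psi_l-\sum_z\phi_z\,\E\bigl[\widetilde\psi_{l+1}(z)\one\{z\text{ is spoiled}\}\bigr].
\]
The sites within distance $R$ of an irregular site form an exponentially small fraction, and each contributes at most $\phi_z^2\le C$ to the sum. By \eqref{early}, \eqref{tail}, and the Cauchy--Schwarz inequality, every other site contributes at most $N^C(n^ce^{-c'N})^{1/2}$. This is exponentially small if $c$ is small. Hence $\phi^\tp\E\psi_k\ge\norm\phi_2^2-o(n)\ge n/2$. By \eqref{late} and the Cauchy--Schwarz inequality, the expected number of active sites at time $T$ is at least $n/N^C$. Under the preserving rule, too, an active site is nonzero in $Y_T$ with probability at least $1/2$.

(b) Let $D$ be the set of sites whose entire neighborhood of radius $2$ lies in the core. It misses an exponentially small fraction of the sites. Let $G_D$ be $G$ with the rows and columns outside $D$ set to zero. We first show that $G_D$ has few eigenvalues near $\pm1$.

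Let $f$ be supported on $D$ and put $w_x=\phi_xf_x$. Since $B=W(B_0W)$,
\[
\norm w_2^2\pm w^\tp Gw=\frac12\sum_{x,y}h_xB_{xy}h_y(f_x\pm f_y)^2
=\frac12\sum_{i,y}(B_0W)_{iy}h_y\sum_xW_{ix}h_x(f_x\pm f_y)^2 .
\]
Keep only the sites $i$ that have a neighbor in $D$. At such a site $h$ equals $1$ on $\mathcal B(i)$, and $(B_0Wh)_i\ge1$ by Lemma~\ref{lem:block}. Let $\mu_i$ be the mean of $f$ over the neighbors of such a site, and put $\mu_i=0$ at the other sites. The mean minimizes the sum of squared deviations, and the nonzero entries of $W$ are at least $1/(3\kappa^2q)$. So
\begin{equation}\label{dirichlet}
\norm w_2^2-\abs{w^\tp Gw}\ge\frac1{6\kappa^2q}\sum_i\sum_{x\sim i}(f_x-\mu_i)^2 .
\end{equation}
The double sum is the Laplacian quadratic form of the bipartite double cover of the graph, evaluated at $(f,\mu)$. The random walk on the cover projects to the random walk on the graph, so its heat trace at time $N^b$ is at most $2N^b$. The Laplacian of the cover thus has at most $2eN^b$ eigenvalues in $[0,N^{-b}]$.

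The map $w\mapsto(f,\mu)$ is linear and injective, and $\norm w_2\le C\norm f_2$. By \eqref{dirichlet} and the minimax principle, $G_D$ has at most $2eN^b$ eigenvalues above $1-N^{-C}$, and at most as many below $-1+N^{-C}$. We can therefore choose an even $k_1\in[N,N^C]$ with $\tr G_D^{k_1}\le12N^b$.

Put $p=\lceil\log_2n\rceil$ and $k=2pk_1$. Let $D'$ be the set of $x\in D$ with $(G_D^{k_1})_{xx}\le N^{b+2}k/n$, so that $\abs{D\setminus D'}\le12n/(N^2k)$. The matrix $G'=G_{D'}$ is of the form \eqref{Gform}. Its $k_1$th power is positive semidefinite and is dominated entrywise by $G_D^{k_1}$, so its entries are at most $N^{b+2}k/n$. By Lemma~\ref{lem:pin}(b), all entries of the matrices $\Pi_\Xi$ built from $G'$ are at most $N^C/n$.

The Markov chain with transition probabilities $G_{xy}\phi_y/\phi_x$ has invariant measure $\phi_x^2$. A union bound over its visits to the complement of $D'$ gives
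\[
\phi^\tp\bigl(\phi-(G')^k\phi\bigr)\le(k+1)\sum_{x\notin D'}\phi_x^2\le Cn/N^2 .
\]
Since $(G')^k\phi\le\phi$, the set $J$ of core sites with $((G')^k\phi)_j\ge1/2$ has at least $(1-1/N)n$ elements.

Fix $j\in J$ and put $\rho=2\beta(V_0(j))$. Run \eqref{shadow} with $G'$, starting from $\psi_0=e_j$ if $j$ is active and from $\psi_0=0$ otherwise. Then $\E\psi_k(z)=\rho\,((G')^k)_{zj}$, and \eqref{second} gives $\E\psi_k(z)^2\le\rho\,((G')^k)_{zj}N^C/n$. By \eqref{CS}, the expected number of active sites at time $kR$ is at least
\[
\frac{\rho n}{N^C}\sum_z((G')^k)_{zj}\ge\frac{\rho n}{N^C}\cdot\frac{((G')^k\phi)_j}{\norm\phi_\infty}\ge\frac{\rho n}{2N^C\norm\phi_\infty}.
\]
Each active site is nonzero in $Y_{kR}$ with probability at least $1/2$, which completes the proof.
\end{proof}

\end{document}
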